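\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,graphicx,algorithm,algorithmic,natbib}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Ps}{P^{\star}}
\newcommand{\Ts}{T^{\star}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\Rem}{\mathrm{Rem}}

\title{Pessimistic Offline Reinforcement Learning in Latent MDPs\\ from History-Dependent Logs}
\author{Claude}
\date{Autonomous unpublished manuscript}

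\begin{document}
\maketitle

\begin{abstract}
A latent MDP (LMDP) draws one of $M$ MDPs at the start of each episode and keeps its identity hidden. \citet{kwon24} proved an off-policy evaluation lemma for LMDPs from data collected with interventions, and asked whether the data could instead come from a generic history-dependent policy. We answer this question in two parts. Under their notion of coverage, the answer is no: with two contexts and horizon $H$, a logger can cover every short tuple of transitions, and play every action with probability at least $1/H$, while $H^{\Omega(H)}$ episodes are still needed. Under a new notion of coverage, the answer is yes. We define a condition number $C$ of a feature space that is built from the true model alone and has polynomial dimension for fixed $M$. For arbitrary logging policies, pessimism over a likelihood version space has suboptimality $\widetilde O(C\sqrt{MHS^2A/n})$ against every policy that stays in the covered region. The contexts need not be separated or identifiable. A reachability parameter appears only in the burn-in, which is polynomial for fixed $M$. Finally, when the contexts mix, we show that action overlap alone gives polynomial sample complexity.
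\end{abstract}

\section{Introduction}

Many sequential decisions depend on an attribute that is fixed during an episode and never recorded, such as a user's type or an undiagnosed condition. Latent MDPs model this attribute as one of $M$ hidden contexts \citep{kwon21}. A good policy must use the whole history to infer the context. Logs of a deployed system are therefore usually produced by a history-dependent policy.

Such logs are the case that present theory handles least well. Importance sampling accepts any logger, but its cost is exponential in the horizon. Guarantees for partially observable MDPs (POMDPs) with history-dependent loggers need each observation to reveal the hidden state \citep{zhang25}, which fails whenever two contexts agree for one step. \citet{kwon24} avoid all such conditions, but their lemma requires \emph{segmented} data: the behavior policy is restarted, and its action may be overridden, at chosen checkpoints. A pre-collected log offers no such control. They leave the following question open.
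\begin{quote}
Can a policy be evaluated in an LMDP, at a cost polynomial in the horizon, from data of a generic history-dependent behavior policy with no interventions? If so, what must the data cover?
\end{quote}

Our approach follows the plan of \citet{uehara22}. They keep all models of nearly maximal likelihood and optimize the worst value over this set, so that only the evaluation error of the comparator matters. For low-rank MDPs, they then control this error by a condition number of the \emph{unknown true} features, although the candidate models use other features. We find the corresponding features for LMDPs. They are \emph{spliced likelihoods}, which follow one true context for a while, pass a specified transition, and continue with another true context. Table~\ref{tab} compares the results.

\begin{table}[t]
\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{llll}
\toprule
Result & Logger & Coverage & Other conditions\\
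\midrule
\citet{precup00} & arbitrary & whole trajectories & none\\
\citet{kwon24} & segmented, with interventions & tuples of transitions & none\\
\citet{zhang25} & memoryless & actions and beliefs & multi-step revealing\\
\citet{zhang25} & arbitrary & actions and beliefs & single-step revealing\\
\midrule
Theorem~\ref{thm:main} & arbitrary & spliced likelihoods & reachability (burn-in only)\\
Theorem~\ref{thm:lower} (impossibility) & arbitrary & actions and tuples of transitions & holds with $M=2$\\
Theorem~\ref{thm:mix} & arbitrary & actions & mixing contexts\\
\bottomrule
\end{tabular}}
\caption{Off-policy guarantees that apply to LMDPs and history-dependent target policies.}
\label{tab}
\end{table}

\paragraph{Our contributions.}
\begin{enumerate}
\item We prove an off-policy evaluation lemma for arbitrary loggers (Lemma~\ref{lem:ope}). Once a candidate model fits the log well enough, its error under any policy is at most $2C$ times its error under the logger. The coefficient $C$ does not depend on the candidate. This gives an $n^{-1/2}$ guarantee for pessimistic policy optimization (Theorem~\ref{thm:main}). To our knowledge it is the first such guarantee for LMDPs without interventions, separation or revealing conditions.
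\item We show that the lemma of \citet{kwon24} does not extend to generic loggers, even if tuples of much higher order are covered (Theorem~\ref{thm:lower}). A different notion of coverage is therefore necessary.
\item We bound $C$ for several kinds of loggers (Section~\ref{sec:examples}). For mixing contexts we obtain polynomial sample complexity from action overlap alone (Theorem~\ref{thm:mix}).
\end{enumerate}

Section~\ref{sec:related} reviews related work and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} contains the main results. Sections~\ref{sec:examples} and~\ref{sec:mix} treat special cases. All proofs are in the appendix.

\section{Related work}\label{sec:related}

\paragraph{Latent MDPs.} \citet{kwon21} showed that learning an LMDP can take $\Omega((SA/M)^M)$ episodes, so we call a bound polynomial if it is polynomial for fixed $M$. Online guarantees are known under separation \citep{kwon21,chen24}, for shared transitions \citep{kwon23}, and in general \citep{kwon24}. The last work is the closest to ours. It eliminates one context at each checkpoint, and our Lemma~\ref{lem:expand} is a version of that idea. Its analysis must observe every resulting term, which is why it needs segmented data. We eliminate only true contexts, and show that what remains is of second order. \citet{kausik24} study offline data with episode-level confounders by clustering trajectories, which requires separation.

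\paragraph{Offline learning under partial observability.} \citet{zhang25} analyze maximum likelihood for off-policy evaluation in revealing POMDPs. They leave open the case of history-dependent loggers with multi-step revealing, which \citet{jajoo26} and \citet{luo26} prove exponentially hard. Their lower bounds concern general POMDPs and a different coverage condition from ours. \citet{hu23} use truncated importance weights to estimate long-run average rewards in mixing POMDPs. We borrow this device in Section~\ref{sec:mix}.

\paragraph{Tools.} Our algorithm is the likelihood-ratio version of CPPO \citep{uehara22}. The likelihood analysis is standard \citep{geer00,agarwal20,liu22}. Two further ingredients are classical: positive mixing weights prevent second-order cancellation \citep{chen95}, and a diagonally dominant matrix has full rank (see \citealp{alon09}).

\section{Preliminaries}\label{sec:prelim}

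There are $S$ states, $A$ actions, a horizon $H$ and a known initial state $s_1$. A \emph{node} is a pair $\nu=(t,s)$, and $\nu_0=(1,s_1)$ is the root. A \emph{transition} $e=(t,s,a,s')$ leads from $e^-=(t,s)$ to $e^+=(t+1,s')$. A \emph{path} is a possibly empty sequence of consecutive transitions. A \emph{trajectory} is a path of length $H$ from the root.

An LMDP $P$ consists of a probability vector $w$ on $[M]$ and $M$ transition kernels. We write $T_m(e)$ for the probability of $s'$ given $(t,s,a)$ in context $m$, and set
\[
T_m(\sigma)=\prod_{e\in\sigma}T_m(e),\qquad P(\tau)=\sum_{m}w_mT_m(\tau).
\]
Policies may be randomized and may depend on the whole history, but not on the context. Let $\pi(\tau)$ be the product of the action probabilities along $\tau$, so that the first $t$ steps have law $\pi(\tau)P(\tau)$. A mixture of policies is again a policy, with averaged weights $\pi(\tau)$. A known function $R(\tau)\in[0,1]$ gives the return, and $V^\pi_P$ is its mean. Random rewards and random initial states can be encoded in the states. Twice the total variation distance between two trajectory laws is
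\[
\dist_\pi(P,Q)=\sum_{\text{trajectories }\tau}\pi(\tau)\,|P(\tau)-Q(\tau)|.
\]

The learner is given a class $\cM$ of LMDPs with $M$ contexts that contains the true model $\Ps=(w^\star,\Ts)$. The dataset is $\cD=(\tau_1,\dots,\tau_n)$. Trajectory $\tau_i$ is generated by a policy $\pi_i$, which may be chosen after seeing $\tau_1,\dots,\tau_{i-1}$. We call $\pi_b=\frac1n\sum_i\pi_i$ the \emph{logger}. The learner need not know it.

\paragraph{Partial coverage.} A \emph{region} $\cE$ is a set of transitions. For a function $g$ on paths of length $t$ from the root, let
\[
\|g\|_\pi=\sum_{\tau\subset\cE}\pi(\tau)\,|g(\tau)|,
\]
where the region is clear from context. Let $\out(\pi,\cE)$ be the probability under $\Ps$ that $\pi$ makes a transition outside $\cE$. We will require coverage only inside a region, which the learner does not know. An example is the \emph{menu region} that allows the actions in a nonempty set $\cU_t(s)$ at each node.

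\paragraph{Reachability.} Let $p_m(\nu,\nu')$ be the largest probability, over policies started at $\nu$, of reaching $\nu'$ in context $m$ by a path inside $\cE$. A model is \emph{$\eta$-reachable in $\cE$} if each $w_m$ and each $p_m(\nu,\nu')$ is either $0$ or at least $\eta$. This condition does not compare different contexts, which may be arbitrarily close or equal. If the weights are at least $\eta$, it holds in every region when the contexts are deterministic, and in every menu region when all transition probabilities are at least $\eta$.

\section{Pessimistic Offline RL in Latent MDPs}\label{sec:main}

\subsection{Algorithm and guarantee}

Algorithm~\ref{alg} uses the threshold
\begin{equation}\label{eq:zeta}
\zeta=1+\ln(2N/\delta),\qquad N=\big(1+n(M+SH)\big)^{M+MHS^2A},
\end{equation}
so that $\zeta=\widetilde O(MHS^2A)$.

\begin{algorithm}[t]
\caption{Likelihood-constrained pessimism \citep{uehara22} on trajectories}\label{alg}
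\begin{algorithmic}[1]
\STATE \textbf{Input}: class $\cM$, dataset $\cD$, threshold $\zeta$
\STATE Form $\cM_\cD=\{Q\in\cM:\ \sum_i\ln Q(\tau_i)\ge\sup_{P\in\cM}\sum_i\ln P(\tau_i)-\zeta\}$.
\STATE \textbf{Return} $\hat\pi\in\arg\max_\pi\inf_{Q\in\cM_\cD}V^\pi_Q$, where $\pi$ ranges over all policies.
\end{algorithmic}
\end{algorithm}

With high probability, $\cM_\cD$ contains $\Ps$ and all its members are close to $\Ps$ under the logger. Pessimism then bounds the suboptimality against $\pi^*$ by the largest error that a member makes on $\pi^*$. It remains to transfer closeness from $\pi_b$ to $\pi^*$. We do this through the following features.

\begin{definition}[Spliced likelihoods]
Fix transitions $e_1,\dots,e_j$ at increasing times, called checkpoints, and true contexts $m_0,\dots,m_j$. Their \emph{spliced likelihood} is
\[
\phi(\tau)=\prod_{i=0}^j\Ts_{m_i}(\sigma_i)\quad\text{if }\tau=\sigma_0e_1\sigma_1\cdots e_j\sigma_j,
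\]
and $\phi(\tau)=0$ if $\tau$ misses a checkpoint. Let $\cF_{k,t}$ be the span of the spliced likelihoods with at most $k$ checkpoints, on paths of length $t$ from the root.
\end{definition}

\begin{definition}[Spliced concentrability coefficient]
$C_k(\cE)$ is the smallest $C\in[1,\infty]$ such that $\|g\|_\pi\le C\|g\|_{\pi_b}$ for all $t\le H$, all $g\in\cF_{k,t}$ and all policies $\pi$.
\end{definition}

This is an $L_1$ analogue of a relative condition number. It depends on $\Ps$, $\pi_b$ and $\cE$, and not on $\cM$. The dimension of $\cF_{k,t}$ is at most $D=(k+1)M(MHS^2A)^k$. From now on,
\[
k=M(M+4)+1,\qquad B=\big(20M^3HS^2A/\eta\big)^k .
\]

\begin{lemma}[Off-policy evaluation for arbitrary loggers]\label{lem:ope}
Let $Q$ be $\eta$-reachable in $\cE$, and let $C=C_k(\cE)<\infty$. If $\dist_{\pi_b}(\Ps,Q)\le1/(8BC^2)$, then for every policy $\pi$,
\[
\|Q-\Ps\|_\pi\le2C\,\dist_{\pi_b}(\Ps,Q).
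\]
\end{lemma}

\begin{theorem}[PAC bound for arbitrary loggers]\label{thm:main}
With probability at least $1-\delta$, the following holds for every region $\cE$ and every $\eta>0$ such that all models in $\cM$ are $\eta$-reachable in $\cE$. If $n\ge6400\,B^2C_k(\cE)^4\zeta$, then for every policy $\pi^*$,
\[
V^{\pi^*}_{\Ps}-V^{\hat\pi}_{\Ps}\le20\,C_k(\cE)\sqrt{\zeta/n}+\out(\pi^*,\cE).
\]
The same bound holds for $|V^{\pi^*}_{\Ps}-V^{\pi^*}_Q|$, for every $Q\in\cM_\cD$.
\end{theorem}

We outline why a coefficient of the true model can control every candidate. Let $\theta$ be the largest error of $Q$, over all policies, during the first $t-1$ steps. We expand $Q-\Ps$ at time $t$ into an element of $\cF_{k,t}$ plus a remainder. The remainder involves only the contexts of $Q$. Their weights are nonnegative, and this forces the remainder to be $O(\theta^2)$. Coverage transfers the first part from $\pi_b$ to any policy, so the error at time $t$ is at most $C\dist_{\pi_b}(\Ps,Q)+O(\theta^2)$. Because the feedback is quadratic, errors do not compound over the horizon.

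\begin{remark}[Unknown reachability]
Let $\cE$ contain all transitions. Every finite LMDP is $\eta^\star$-reachable for some $\eta^\star>0$. Let $\cM$ consist of all $n^{-1/(4k)}$-reachable models. Then $\Ps\in\cM$ once $n\ge(\eta^\star)^{-4k}$, and $B^2$ grows only as $\sqrt n$. So the bound of Theorem~\ref{thm:main} holds for every LMDP, without knowledge of $\eta^\star$, once $n$ exceeds a polynomial in $H,S,A,C_k,1/\eta^\star$ and $\ln(1/\delta)$.
\end{remark}

\subsection{Comparison to the coverage of \texorpdfstring{\citet{kwon24}}{Kwon et al.}}

The coefficient of \citet{kwon24} compares, within each context, the probability of a tuple of at most $2M-1$ transitions under the target and under the segmented behavior policy. Its counterpart without interventions, for tuples of $j$ transitions, is
\[
C^{\rm tup}_j=\max_{\pi,\,m,\,e_1,\dots,e_j}\frac{\Pr^\pi_m(e_1,\dots,e_j\text{ all occur})}{\Pr^{\pi_b}_m(e_1,\dots,e_j\text{ all occur})},\qquad 0/0=0 .
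\]
This quantity does not control the sample complexity.

\begin{theorem}[Tuple coverage is insufficient]\label{thm:lower}
Let $\ell\ge8$ be even and $H=2\ell+1$. There are two LMDPs with $M=S=A=2$, both $(1/\ell)$-reachable in the full region, and one logger, such that:
\begin{enumerate}
\item the logger plays each action with probability at least $1/\ell$ after every history;
\item in both models, $C^{\rm tup}_j\le30H^24^j$ for every $j<\ell/2$;
\item if $n\le\ell^{\ell}/3$, then any learner, even one that knows the logger and the two models, returns a policy with suboptimality above $1/5$ with probability at least $1/3$ in one of them. The same holds for the error in evaluating one fixed policy.
\end{enumerate}
\end{theorem}

In the construction, the logger lets an episode reach its last step almost only when the two contexts are equally likely. Every short tuple is still seen often. But the difference of the two likelihoods nearly vanishes on the logged episodes that survive, and $C_1$ detects this linear dependence. For time-homogeneous models, as in \citet{kwon24}, the time can be stored in the state.

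\section{Examples with Bounded Coefficients}\label{sec:examples}

In this section $\cE$ contains all transitions.

\subsection{Finite-memory loggers}

Suppose the logger keeps a memory $z_t$, updated as a fixed function of $z_t$ and the current transition. Its action law depends only on $t$ and $y_t=(s_t,z_t)$. The memory can be computed along the paths of any other policy too.

\begin{proposition}\label{prop:memory}
Suppose that $\Pr^\pi_m(y_j=y',a_j=a\mid y_i=y)\le C_0\Pr^{\pi_b}_m(y_j=y',a_j=a\mid y_i=y)$ for all true contexts $m$, all $i\le j\le H$, all $y,y',a$, and all policies $\pi$ started at $y_i=y$. Then $C_k\le(3HC_0)^{M(k+1)}$.
\end{proposition}

Thus our coefficient is polynomial under ordinary concentrability, provided the logger's memory is counted as part of the state. Such loggers can still be cut and rejoined at equal values of $y$. The next example cannot be treated in that way.

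\subsection{Fractional factorial designs}

\begin{proposition}\label{prop:design}
Suppose that the true kernels do not depend on the action. Suppose the logger draws an action sequence in advance, from a distribution under which any $2k$ actions are independent and uniform. Then $C_k\le(HA)^k$.
\end{proposition}

For $A=2$ such designs exist with $H^{O(k)}$ sequences \citep{abi86}, so almost every action sequence is absent from the log. The candidates in $\cM$ may depend on the actions in any way. Theorem~\ref{thm:main} shows that such a design still rules out every $\eta$-reachable candidate in which some adaptive policy has a noticeable effect.

\subsection{Coverage is always attainable}

\begin{proposition}\label{prop:spanner}
For every LMDP, some uniform mixture of at most $HD$ deterministic policies has $C_k\le HD$.
\end{proposition}

\section{Latent MDPs with Mixing Contexts}\label{sec:mix}

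The logger in Theorem~\ref{thm:lower} exploits an absorbing state. If each context forgets its past, action overlap is enough, and neither $C_k$ nor $\eta$ is needed. Call a model \emph{$\gamma$-mixing}, for $\gamma\in(0,1)$, if in each context and at each time the next-state laws of any two state-action pairs are within total variation $\gamma$.

\begin{theorem}[PAC bound for mixing contexts]\label{thm:mix}
Suppose all models in $\cM$ are $\gamma$-mixing. Suppose that every $\pi_i$, after every history ending at $(t,s)$, plays each action in $\cU_t(s)$ with probability at least $\alpha$. Let $B_1=(6M^2HS^2A)^{2M}$. With probability at least $1-\delta$, for every policy $\pi^*$ that uses only actions from the menu and every integer $L\ge1$,
\[
V^{\pi^*}_{\Ps}-V^{\hat\pi}_{\Ps}\le B_1\Big(10\,\alpha^{-2ML}\sqrt{\zeta/n}+4M\gamma^{L-1}\Big).
\]
In particular, for $\epsilon\in(0,1)$ the gap is at most $\epsilon$ once $n\ge\zeta\,\alpha^{-8M}(20MB_1/\epsilon)^{2+4M\vartheta}$, where $\vartheta=\ln(1/\alpha)/\ln(1/\gamma)$.
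\end{theorem}

This covers, for example, randomized exploration around an arbitrary recurrent policy. The learner need not know the menu or $\alpha$. The bound is polynomial for fixed $M$ and $\vartheta$.

\section{Conclusion}

Generic history-dependent logs suffice for offline learning in LMDPs, but covering tuples of transitions is not the right requirement. It is enough to cover a linear space of polynomial dimension that is determined by the true contexts.

The results have limits. The burn-in of Theorem~\ref{thm:main} depends on reachability and has an exponent of order $M^2$; we do not know whether either is necessary. Our coefficient compares the logger with all policies inside a region, and we have no version for a single comparator alone. We do not claim that bounded $C_k$ is necessary for learning. Finally, Algorithm~\ref{alg} is not computationally efficient.

\appendix

\section{Missing Proofs in Section~\ref{sec:main}}

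\subsection{An expansion of the likelihood}\label{app:expand}

Fix a region $\cE$ and a candidate $Q=(w,T)$. All paths in this subsection and the next lie in $\cE$. Let $K=2M$ and
\[
x(\sigma)=\big(\Ts_1(\sigma),\dots,\Ts_M(\sigma),T_1(\sigma),\dots,T_M(\sigma)\big),\qquad c=(-w^\star,w).
\]
Products, absolute values and inequalities of vectors are coordinatewise. Then
\[
\Delta(\tau):=Q(\tau)-\Ps(\tau)=\langle c,x(\tau)\rangle .
\]
Let $\Delta_t$ be its restriction to paths of length $t$, and $\theta_t=\max_\pi\|\Delta_t\|_\pi$. Note that $\theta_0=0$. Let $p(\nu,\nu')\in[0,1]^K$ list the maximal reaching probabilities of the $K$ contexts.

Call $y\in\mathbb R^K$ \emph{attainable} from $\nu$ to $\nu'$ if $y=\sum_{\sigma:\nu\to\nu'}\pi(\sigma)\chi(\sigma)x(\sigma)$ for a policy $\pi$ started at $\nu$ and a function $\chi$ with values in $[0,1]$. We use three facts.
\begin{itemize}
\item[(F1)] If $y$ is attainable from $\nu$ to $\nu'$, then $0\le y\le p(\nu,\nu')$.
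\item[(F2)] If also $y'$ is attainable from $\nu'$ to $\nu''$, then $yy'$ is attainable from $\nu$ to $\nu''$. Indeed, run the first policy and then start the second afresh.
\item[(F3)] If $y$ is attainable from the root by paths of length $t$, then $|\langle c,y\rangle|\le\theta_t$.
\end{itemize}

For each context $\kappa\in[K]$, choose a deterministic Markov policy that attains $p_\kappa(\nu,\nu')$. Let $u(\nu,\nu')$ be the vector attained, with $\chi=1$, by the uniform mixture of these $K$ policies. Then $p/K\le u\le p$, and $u(\nu,\nu)$ is the all-ones vector.

Fix a \emph{pivot} $m\in[K]$. For a path $\sigma$ from $\nu$ to $\nu'$ and a transition $e\in\cE$, define
\[
\omega_m(\sigma)=\frac{x_m(\sigma)}{u_m(\nu,\nu')},\qquad
d_m(\nu,e)=u(\nu,e^-)x(e)-\beta\,u(\nu,e^+),\qquad
\beta=\frac{u_m(\nu,e^-)x_m(e)}{u_m(\nu,e^+)} .
\]
If a denominator vanishes then so does the numerator, and we set $0/0=0$. The vector $u(\nu,e^-)x(e)$ is attainable from $\nu$ to $e^+$, so it is at most $Ku(\nu,e^+)$. Hence $0\le\beta\le K$, and we obtain two more facts.
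\begin{itemize}
\item[(F4)] Coordinate $m$ of $d_m(\nu,e)$ is zero, and $|d_m(\nu,e)|\le Ku(\nu,e^+)$. Moreover, $d_m(\nu,e)$ is a combination of two vectors attainable from $\nu$ to $e^+$, with absolute coefficients summing to at most $K+1$.
\item[(F5)] For every policy started at $\nu$, we have $\sum_{\sigma:\nu\to\nu'}\pi(\sigma)\omega_m(\sigma)\le K$. This follows from $p\le Ku$.
\end{itemize}

\begin{lemma}[Expansion]\label{lem:expand}
Fix pivots $m_1,\dots,m_J\in[K]$ and a path $\tau$ from the root to $\nu'$. Given checkpoints $e_1,e_2,\dots$, write $\nu_i=e_i^+$ and $d_i=d_{m_i}(\nu_{i-1},e_i)$. Then
\begin{align}
x(\tau)={}&\sum_{j=0}^{J-1}\ \sum_{\tau=\sigma_1e_1\cdots\sigma_je_j\sigma_{j+1}}\Big(\prod_{i=1}^{j+1}\omega_{m_i}(\sigma_i)\Big)\Big(\prod_{i=1}^jd_i\Big)u(\nu_j,\nu')\label{eq:lead}\\
&+\sum_{\tau=\sigma_1e_1\cdots\sigma_Je_J\sigma}\Big(\prod_{i=1}^J\omega_{m_i}(\sigma_i)\Big)\Big(\prod_{i=1}^Jd_i\Big)x(\sigma).\label{eq:rem}
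\end{align}
\end{lemma}

\begin{proof}
For a path $\sigma$ from $\nu$ to $\nu''$, put $Y(\sigma)=\omega_m(\sigma)u(\nu,\nu'')$. The empty path has $Y$ equal to the all-ones vector. We have $\omega_m(\sigma e)=\beta\,\omega_m(\sigma)$, including when a denominator is zero. Therefore
\[
Y(\sigma)x(e)-Y(\sigma e)=\omega_m(\sigma)\,d_m(\nu,e).
\]
Telescoping along any path $\rho$ from $\nu$ gives
\[
x(\rho)=Y(\rho)+\sum_{\rho=\sigma e\sigma'}\omega_m(\sigma)\,d_m(\nu,e)\,x(\sigma').
\]
Apply this to $\tau$ with pivot $m_1$, then to each $\sigma'$ with pivot $m_2$, and so on, $J$ times.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ope}}

Let $r=M+4$, so that $k=Mr+1$. Apply Lemma~\ref{lem:expand} with $J=k$ and with pivots that cycle through the \emph{true} contexts $1,\dots,M$. Fix $t\ge1$ and take the inner product with $c$. This gives $\Delta_t=g+\Rem$, where $g$ comes from \eqref{eq:lead} and $\Rem$ from \eqref{eq:rem}. Put $\theta=\max_{j<t}\theta_j$.

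\paragraph{First step: $g$ agrees on $\cE$ with an element of $\cF_{k,t}$.} Fix the checkpoints and the final node of a term in \eqref{eq:lead}. The term is then a constant times $\prod_i\Ts_{m_i}(\sigma_i)$. It has at most $k-1$ checkpoints. If $\sigma_{j+1}$ is nonempty, we record the final node by making the last transition one more checkpoint and summing over its values.

\paragraph{Second step: each remainder coefficient is quadratic in $\theta$.} Fix checkpoints $e_1,\dots,e_k$ at increasing times up to $t$. Split the first $Mr$ indices into $r$ consecutive blocks of $M$ indices. For block $b$ define
\[
Z^b=\prod_{i\in\text{block }b}d_i,\qquad U^b=\prod_{i\in\text{block }b}Ku(\nu_{i-1},\nu_i).
\]
By (F4), $|Z^b|\le U^b$. Each true context is a pivot in each block, so \emph{all true coordinates of $Z^b$ vanish}.

For a candidate context $q\in\{M+1,\dots,2M\}$, let $W_q=c_q\prod_bU^b_q\ge0$. Since $Ku\ge p$ and $Q$ is $\eta$-reachable, either $W_q=0$ or $W_q\ge\eta^k$. Contexts with $W_q=0$ contribute nothing to any sum below, and we discard them. For the others put $\xi^b_q=Z^b_q/U^b_q\in[-1,1]$. Consider the $r\times r$ Gram matrix
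\[
G_{bb'}=\sum_qW_q\,\xi^b_q\,\xi^{b'}_q ,
\]
whose rank is at most $M$. For $b\ne b'$, the vanishing of the true coordinates gives
\[
G_{bb'}=\Big\langle c,\ Z^bZ^{b'}\prod_{b''\ne b,b'}U^{b''}\Big\rangle .
\]
By (F2) and (F4), the vector on the right is a combination of vectors attainable from the root to $\nu_{k-1}$. The absolute coefficients sum to at most $(K+1)^{k-1}$. These paths have length at most $t-1$, because $e_k$ comes later. By (F3),
\[
|G_{bb'}|\le\theta':=(K+1)^{k-1}\theta\qquad(b\ne b').
\]

Suppose that $M+1$ diagonal entries of $G$ exceeded $M\theta'$. Their principal submatrix would be strictly diagonally dominant, and so would have rank $M+1$. This is impossible. Hence at least $r-M=4$ blocks satisfy $G_{bb}\le M\theta'$; call them $b_1,\dots,b_4$. For these blocks $(\xi^b_q)^2\le M\theta'/\eta^k$ for each $q$, because all terms of $G_{bb}$ are nonnegative. Using $|d_k|\le K$ and then Cauchy--Schwarz,
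\begin{equation}\label{eq:quad}
\sum_{\kappa\in[K]}|c_\kappa|\prod_{i=1}^k|(d_i)_\kappa|
\le K\sum_qW_q\,|\xi_q^{b_1}\xi_q^{b_2}|\,|\xi_q^{b_3}\xi_q^{b_4}|
\le K\cdot M\theta'\cdot\frac{M\theta'}{\eta^k}.
\end{equation}

\paragraph{Third step: $\|\Rem\|_\pi\le B\theta^2$ for every policy $\pi$.} Fix the checkpoints and a coordinate $\kappa$ in \eqref{eq:rem}, and sum over paths from the last segment to the first. After any history, the continuation of $\pi$ is a policy. So the sum of $x_\kappa(\sigma)$ over the last segment contributes at most $1$, and each earlier segment contributes at most $K$ by (F5). There are at most $(HS^2A)^k$ choices of checkpoints. By \eqref{eq:quad},
\[
\|\Rem\|_\pi\le(HS^2A)^kK^k\cdot KM^2(K+1)^{2k-2}\eta^{-k}\theta^2
\le\frac M2\Big(\frac{18M^3HS^2A}{\eta}\Big)^k\theta^2\le B\theta^2 .
\]
The last inequality uses $(10/9)^k\ge1+k/9\ge M/2$.

\paragraph{Fourth step: induction on time.} Let $\varepsilon=\dist_{\pi_b}(\Ps,Q)$. Passing to a prefix and restricting to $\cE$ can only decrease an $L_1$ distance, so $\|\Delta_t\|_{\pi_b}\le\varepsilon$. For every policy $\pi$,
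\[
\|\Delta_t\|_\pi\le\|g\|_\pi+B\theta^2\le C\|g\|_{\pi_b}+B\theta^2\le C(\varepsilon+B\theta^2)+B\theta^2 .
\]
If $\theta\le2C\varepsilon$, this gives $\theta_t\le C\varepsilon+8BC^3\varepsilon^2\le2C\varepsilon$, by the assumption on $\varepsilon$. Since $\theta_0=0$, induction yields $\theta_H\le2C\varepsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{First step: the version space.} Work on the event of Lemma~\ref{lem:mle}. Then $\Ps\in\cM_\cD$, and $\dist_{\pi_b}(\Ps,Q)\le10\sqrt{\zeta/n}$ for all $Q\in\cM_\cD$.

\paragraph{Second step: distribution shift.} The condition on $n$ gives $10\sqrt{\zeta/n}\le1/(8BC_k(\cE)^2)$. By Lemmas~\ref{lem:ope} and~\ref{lem:value}, every $Q\in\cM_\cD$ satisfies
\[
|V^{\pi^*}_{\Ps}-V^{\pi^*}_Q|\le20\,C_k(\cE)\sqrt{\zeta/n}+\out(\pi^*,\cE).
\]

\paragraph{Third step: pessimism.} By $\Ps\in\cM_\cD$ and the definition of $\hat\pi$,
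\begin{equation}\label{eq:pess}
V^{\hat\pi}_{\Ps}\ge\inf_{Q\in\cM_\cD}V^{\hat\pi}_Q\ge\inf_{Q\in\cM_\cD}V^{\pi^*}_Q .
\end{equation}
Combining this with the second step completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Construction.} The states are \emph{on} and \emph{off}. The initial state is on, and off is absorbing. Actions and contexts take values in $\{\pm1\}$, and both contexts have weight $1/2$. In model $P^v$, $v\in\{\pm1\}$, the probability of staying on under action $a$ in context $m$ is
\[
e^{(ma-1)/\ell}\ \ (t\le\ell),\qquad\mathbf 1\{a=1\}\ \ (\ell<t\le2\ell),\qquad\mathbf 1\{a=vm\}\ \ (t=H).
\]
The return is $1$ if the final state is on, and $0$ otherwise. In each context, some action stays on with certainty, and some action switches off with probability at least $1-e^{-2/\ell}\ge1/\ell$. So both models are $(1/\ell)$-reachable.

Let $z=a_1+\dots+a_\ell$. At times $\ell<t\le2\ell$ in state on, the logger plays $+1$ with probability $1-1/\ell$ if $z=0$, and with probability $1/\ell$ otherwise. Everywhere else it plays uniformly. This proves claim 1.

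\paragraph{First step: coverage.} Fix a model, a context, and $j<\ell/2$ transitions that lie on a common trajectory of positive probability. If that trajectory switches off, add its switching transition to the list. We bound from below the logger's probability of making all listed transitions with $z=0$.

Suppose $i\le\ell/2$ of them occur at times up to $\ell$. Pair each with a different unlisted time up to $\ell$, and require the opposite action there. Require the other $\ell-2i$ actions to sum to zero. These requirements on the first $\ell$ actions hold with probability at least $4^{-i}/(\ell+1)$. The remaining requirements cost the following factors:
\begin{itemize}
\item at least $e^{-2}$, for staying on as long as needed during the first $\ell$ steps;
\item at least $(1-1/\ell)^\ell\ge1/4$, for doing so during the next $\ell$ steps;
\item at least $1/\ell$, for a switch at a time up to $2\ell$;
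\item $1/2$ for each later listed action that is taken in state off or at time $H$.
\end{itemize}
The total is at least $4^{-(j+1)}/(4e^2\ell(\ell+1))\ge4^{-j}/(30H^2)$. This proves claim 2.

\paragraph{Second step: indistinguishability.} The two models agree on trajectories that switch off before time $H$. Consider a trajectory that is on at time $H$ and has last action $a$. Its likelihood is $\frac12e^{-1+vaz/\ell}$ if it ends on, and $\frac12e^{-1-vaz/\ell}$ if it ends off. For $z=0$ these do not depend on $v$. Under the logger, being on at time $H$ with $z\ne0$ has probability at most $\ell^{-\ell}$. Hence the two laws of $\cD$ are within total variation $n\ell^{-\ell}\le1/3$.

\paragraph{Third step: values.} Along the history that stays on, a policy induces a distribution on action sequences. Its value in $P^v$ is the mean of $\frac12e^{-1+vaz/\ell}$, multiplied by the indicator that the middle $\ell$ actions are $+1$. The optimal value is therefore $1/2$ in both models. The two values of any policy sum to at most $e^{-1}\cosh1=(1+e^{-2})/2$. So its two suboptimality gaps sum to at least $(1-e^{-2})/2>2/5$.

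The policy that always plays $+1$ has values $1/2$ and $e^{-2}/2$, which also differ by more than $2/5$. For either task, no output is accurate to $1/5$ in both models. By the second step, the two failure probabilities sum to at least $2/3$. This proves claim 3. \qed

\section{Missing Proofs in Section~\ref{sec:examples}}

\subsection{Proof of Proposition~\ref{prop:memory}}

Fix $t$. In this proof a node $\nu=(i,s,z)$ includes the memory. We consider functions on paths from $\nu$ to time $t+1$, and $\|\cdot\|_{b}$ denotes the norm under the logger started at the relevant node. Spliced likelihoods from $\nu$ are defined as before. Give \emph{rank} $jM+m_0$ to one with $j$ checkpoints and first context $m_0$. Let $\cG_h$ be the span of those with rank at most $h$, so that $\cG_0=\{0\}$. We prove by induction on $h$ that
\[
\|g\|_\pi\le(3HC_0)^h\|g\|_b\qquad\text{for all starting nodes, all }g\in\cG_h\text{ and all }\pi .
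\]
The case $h=M(k+1)$ is the proposition.

\paragraph{First step: lowering the rank.} Write $h=jM+m$ with $m\in[M]$, and let $g\in\cG_h$. For a prefix $\sigma$ ending at $\nu'$, put $g_\sigma(\cdot)=g(\sigma\,\cdot)$. Consider a spliced likelihood of rank $h$. If it has no checkpoint during the times of $\sigma$, it restricts to $\Ts_m(\sigma)$ times a function that depends on $\sigma$ only through $\nu'$. Otherwise it restricts to an element of $\cG_{h-1}$. Restriction also preserves $\cG_{h-1}$. So there are functions $F^{\nu'}$ with
\[
g_\sigma\in\Ts_m(\sigma)F^{\nu'}+\cG_{h-1}.
\]

Let $q(\nu')$ be the probability that the logger reaches $\nu'$ from $\nu$ in context $m$. Define
\[
\bar g^{\nu'}=\frac1{q(\nu')}\sum_{\sigma:\nu\to\nu'}\pi_b(\sigma)g_\sigma ,
\]
and $\bar g^{\nu'}=0$ if $q(\nu')=0$. The hypothesis with $i=j$ shows that the logger plays every action with positive probability. Let $q(\nu')>0$, and let $e$ lead from $\nu'$ to $\nu''$. If $\Ts_m(e)>0$ then $q(\nu'')>0$. In all cases the terms in $F^{\nu''}$ cancel, and
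\[
f_{\nu',e}:=(\bar g^{\nu'})_e-\Ts_m(e)\,\bar g^{\nu''}\in\cG_{h-1}.
\]

\paragraph{Second step: telescoping.} Since $\bar g^{\nu}=g$,
\[
g(\tau)=\Ts_m(\tau)\,\bar g^{\,\mathrm{end}(\tau)}+\sum_{\tau=\sigma e\sigma'}\Ts_m(\sigma)\,f_{\mathrm{end}(\sigma),e}(\sigma').
\]
The logger's continuation depends only on the current node. So the triangle inequality gives $\sum_{\nu'}q(\nu')\|\bar g^{\nu'}\|_b\le\|g\|_b$, where $\nu'$ ranges over the nodes of any one time. Applying this at two consecutive times gives
\[
\sum_{\nu',e}q(\nu')\,\pi_b(a_e\mid\nu')\,\|f_{\nu',e}\|_b\le2\|g\|_b ,
\]
where $a_e$ is the action of $e$. Now take $\|\cdot\|_\pi$ in the telescoping identity. Bound the reaching probabilities of $\pi$ by $C_0$ times those of the logger, and apply the induction hypothesis to each $f_{\nu',e}$. We obtain
\[
\|g\|_\pi\le C_0\big(1+2H(3HC_0)^{h-1}\big)\|g\|_b\le(3HC_0)^h\|g\|_b .\qquad\qed
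\]

\subsection{Proof of Proposition~\ref{prop:design}}

Fix $g\in\cF_{k,t}$ and a state sequence. As a function of the actions, $g$ is a sum of functions of at most $k$ actions each. These form a space of dimension $D'\le\sum_{j\le k}\binom Hj(A-1)^j\le(HA)^k$. The space is invariant under permuting the actions at each time. So its reproducing kernel under the uniform measure has constant diagonal $D'$, and $\max g^2\le D'\,\E g^2$.

The design gives $g^2$ the same mean as the uniform measure. Under the design, $\E g^2\le\max|g|\cdot\E|g|$, and therefore $\max|g|\le D'\,\E|g|$. For a fixed state sequence, the weights $\pi(\tau)$ of any policy sum to one over action sequences. Summing over state sequences gives $\|g\|_\pi\le D'\|g\|_{\pi_b}$. \qed

\subsection{Proof of Proposition~\ref{prop:spanner}}

We use a barycentric spanner \citep{ak08}. For each $t$, consider the finitely many linear functionals $g\mapsto\sum_\tau\pi(\tau)\chi(\tau)g(\tau)$ on $\cF_{k,t}$, with $\pi$ deterministic and $\chi$ taking values $\pm1$. Choose among them a basis of their span with maximal volume. It has at most $D$ members. By Cramer's rule, every other functional is a combination of these with coefficients in $[-1,1]$. Hence $\max_\pi\|g\|_\pi$ is at most the sum of the norms $\|g\|_{\pi'}$ over the chosen policies $\pi'$. Mix the chosen policies uniformly over all $t$. \qed

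\section{Missing Proofs in Section~\ref{sec:mix}}

We prove Theorem~\ref{thm:mix}. Let $\cE$ be the menu region. Fix $Q\in\cM$, put $\varepsilon=\dist_{\pi_b}(\Ps,Q)$, and use the notation of Appendix~\ref{app:expand}. The Markov policies that define $u$ can be taken to use only menu actions.

\paragraph{First step: eliminating all contexts.} Apply Lemma~\ref{lem:expand} with $J=K$ and pivots $1,\dots,K$. Then $\prod_{i\le K}d_i=0$, so \eqref{eq:rem} vanishes.

Call a vector \emph{elementary} if it lists, for each context, the probability that a deterministic Markov menu policy started at a given node reaches a given node, or makes a given transition. The vectors $u(\nu,\nu')$ and $u(\nu,e^-)x(e)$ are averages of elementary vectors. Let $\Lambda$ be the maximum of $|\langle c,y^1\cdots y^j\rangle|$ over products of $j\le K$ elementary vectors on consecutive segments from the root. By \eqref{eq:lead}, (F4) and (F5), for every $\pi$,
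\[
\|\Delta_H\|_\pi\le K\cdot S(HS^2A)^{K-1}\cdot K^K\cdot(K+1)^{K-1}\Lambda\le B_1\Lambda .
\]

\paragraph{Second step: emulating the segments.} Fix such a product and one logging policy $\pi_i$. For segment $h$, call its last $L$ steps its window; if the segment is shorter, the window is the whole segment. Let $\psi_h$ be the indicator that the actions in the window follow the Markov policy of $y^h$ and that the specified final node or transition occurs. Divide this indicator by the probabilities that $\pi_i$ gave to the actions in the window. Then $0\le\psi_h\le\alpha^{-L}$.

Fix a context $\kappa$, and condition on the history before the window. The conditional mean of $\psi_h$ is the probability of the final event when the Markov policy is run from the current state. By $\gamma$-mixing, this probability varies by at most $\gamma^{L-1}$ with that state, so it is within $\gamma^{L-1}$ of $y^h_\kappa$. If the window is the whole segment, the conditional mean equals $y^h_\kappa$ whenever $\psi_1\cdots\psi_{h-1}\ne0$, because the segment then starts at the correct node. All these conditional means lie in $[0,1]$. By induction on the number of segments,
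\[
\big|\E^{\pi_i}_\kappa[\psi_1\cdots\psi_j]-y^1_\kappa\cdots y^j_\kappa\big|\le K\gamma^{L-1}.
\]
Also $|\sum_\kappa c_\kappa\E^{\pi_i}_\kappa[\psi_1\cdots\psi_j]|\le\alpha^{-KL}\dist_{\pi_i}(\Ps,Q)$, and $\sum_\kappa|c_\kappa|=2$. Averaging over $i$ gives
\[
\Lambda\le\alpha^{-2ML}\varepsilon+4M\gamma^{L-1}.
\]

\paragraph{Third step: pessimism.} We have $\out(\pi^*,\cE)=0$. Lemmas~\ref{lem:mle} and~\ref{lem:value} together with \eqref{eq:pess} give the first claim. For the second, take $L=1+\lceil\ln(8MB_1/\epsilon)/\ln(1/\gamma)\rceil$. Then $4MB_1\gamma^{L-1}\le\epsilon/2$ and $\alpha^{-2ML}\le\alpha^{-4M}(8MB_1/\epsilon)^{2M\vartheta}$. The condition on $n$ makes the remaining term at most $\epsilon/2$. \qed

\section{Auxiliary Lemmas}

\begin{lemma}[Likelihood version space]\label{lem:mle}
With $\zeta$ as in \eqref{eq:zeta}, with probability at least $1-\delta$, we have $\Ps\in\cM_\cD$ and $\dist_{\pi_b}(\Ps,Q)\le10\sqrt{\zeta/n}$ for all $Q\in\cM_\cD$.
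\end{lemma}

\begin{proof}
Round every parameter of $Q$ up to a multiple of $1/(n(M+SH))$, and let $\bar Q\ge Q$ be the resulting unnormalized likelihood. There are at most $N$ such functions. For every policy, $\sum_\tau\pi(\tau)\bar Q(\tau)\le e^{1/n}\le1+2/n$.

Let $a_i=\sum_\tau\pi_i(\tau)\sqrt{\bar Q(\tau)\Ps(\tau)}$. The running products of
\[
e^{-1/n}\frac{\bar Q(\tau_i)}{\Ps(\tau_i)}\qquad\text{and of}\qquad\frac1{a_i}\sqrt{\frac{\bar Q(\tau_i)}{\Ps(\tau_i)}}
\]
are nonnegative supermartingales, with $0/0=0$. By Markov's inequality and a union bound, with probability at least $1-\delta$ both final products are at most $2N/\delta$ for all $\bar Q$.

The first bound gives $\sum_i\ln(Q/\Ps)(\tau_i)\le\zeta$ for all $Q$, so $\Ps\in\cM_\cD$. If $Q\in\cM_\cD$, then $\sum_i\ln(\bar Q/\Ps)(\tau_i)\ge-\zeta$. The second bound then gives
\[
\sum_i(1-a_i)\le\sum_i\ln(1/a_i)\le3\zeta/2 .
\]
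Let $h_i^2=\sum_\tau\pi_i(\tau)\big(\sqrt{\bar Q(\tau)}-\sqrt{\Ps(\tau)}\big)^2$. Then $h_i^2\le2(1-a_i)+2/n$, so $\sum_ih_i^2\le5\zeta$. By Cauchy--Schwarz, $\sum_\tau\pi_i(\tau)|\bar Q(\tau)-\Ps(\tau)|\le\sqrt8\,h_i$. Averaging over $i$ and accounting for the rounding,
\[
\dist_{\pi_b}(\Ps,Q)\le\sqrt{40\zeta/n}+2/n\le10\sqrt{\zeta/n}.\qedhere
\]
\end{proof}

\begin{lemma}[Value difference]\label{lem:value}
For every policy $\pi$, model $Q$ and region $\cE$, we have $|V^\pi_{\Ps}-V^\pi_Q|\le\|Q-\Ps\|_\pi+\out(\pi,\cE)$.
\end{lemma}

\begin{proof}
Split the trajectories according to whether they stay in $\cE$. Since $0\le R\le1$,
\[
V^\pi_{\Ps}-V^\pi_Q\le\sum_{\tau\subset\cE}\pi(\tau)R(\tau)\big(\Ps(\tau)-Q(\tau)\big)+\out(\pi,\cE)\le\|Q-\Ps\|_\pi+\out(\pi,\cE).
\]
For the other direction, replace $R$ by $1-R$.
\end{proof}

\end{document}
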